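# A Covering Criterion for the Eradication of Moving Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated set in $\mathbb R^n$, $n\ge2$, spreads with unit speed, while a controller can clear a volume $M$ per unit time. For every compact initial set and every time horizon, we determine the smallest $M$ that allows eradication, up to a factor depending only on $n$. In the plane, with no deadline, the condition is that almost all of the set can be covered by discs with radii of order $M, M/2, M/3,\dots$ We also prove a sufficient condition with optimal leading constant, which gives the exact asymptotic threshold for thin neighborhoods of closed $\mathcal C^2$ hypersurfaces. The covering criterion also holds, up to constants, for a controlled bistable reaction-diffusion equation whose initial population fills finitely many cubes of a fixed coarse grid. Finally, we consider unions of dyadic cubes of side $\varepsilon$ in the unit cube, with unit time horizon. For these sets, the best bound given by Lagrange multipliers misses the threshold by a factor whose worst-case order is the iterated logarithm $\log^*(1/\varepsilon)$.

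## 1 Introduction

An invasive population that grows, diffuses, and is removed at a rate $\alpha\ge 0$ can be modeled by
$$u_t=\Delta u+f(u)-\alpha u. \tag{1.1}$$
Bressan, Chiri and Salehi [7, 8] proposed to keep track only of the contaminated region $\Omega(t)$, where $u\approx1$. The control is then the inward normal speed $\beta$ of its boundary. In the basic version of their model, the effort spent at time $t$ is
$$\mathcal E(t)\doteq\int_{\partial\Omega(t)}E(\beta)\,d\mathcal H^{n-1},\qquad E(\beta)=\max\{1+\beta,\,0\}. \tag{1.2}$$
Thus an uncontrolled set expands with unit speed, and $\mathcal E(t)$ is the volume cleared per unit time. Let $K\subset\mathbb R^n$ be compact, with $n\geq 2$. We study two problems posed in [8].

- **(NCP) Null Controllability Problem.** *Given a budget $M$, decide whether a motion with $\mathcal E(t)\le M$ can steer $K$ to the empty set.*
- **(MTP) Minimum Time Problem.** *If so, determine how long this takes.*

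Both are described by the *threshold* $M_T(K)$, the infimum of the budgets that eradicate $K$ within time $T$. We write $M_\infty=\inf_T M_T$.

For a nonconvex set, the threshold is not determined, even roughly, by volume, perimeter or convex hull. Small patches are cheap to remove but grow quickly, while nearby patches merge and can be treated as one. Our goal is to find the quantity that accounts for these effects on all scales.

By a *covering* of $K$ we mean a finite or countable family of open balls $B(x_k,r_k)$ whose union contains Lebesgue almost all of $K$. Its *weight* is
$$A\doteq\sup_{t>0}\ t^{n-1}\,\#\{k\,;\ r_k>t\}. \tag{1.3}$$
If the radii are listed in nonincreasing order, then $A=\sup_k k\,r_k^{n-1}$. Let $\mathcal C_T(K)$ be the infimum of the weights of all coverings with radii $\le T$. Our main result, Theorem 3.1, states that
$$C^{-1}\,\mathcal C_T(K)\ \le\ M_T(K)\ \le\ C\,\mathcal C_T(K) \tag{1.4}$$
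for every compact $K$ and every $T\in\,]0,\infty]$, with $C$ depending only on $n$. The upper bound comes from a simple strategy: a ball of radius $r$ is ignored until time $r/2$, and is cleared by time $r$.

**Remark 1.1.** Suppose that $E$ is replaced by any Borel function with
$$a(\beta+c)^+\le E(\beta)\le b(\beta+c)^+,\qquad a,b,c>0.$$
Rescaling time shows that the new threshold lies between $ac\,M_{cT}(K)$ and $bc\,M_{cT}(K)$. Hence (1.4) determines it up to constants. This covers every effort function allowed in [8]. It does not require convexity of $E$, which can fail for efforts derived from (1.1), as shown in [5]. From now on $E$ is the function in (1.2).

**Example 1.1.** Let $K\subset\mathbb R^2$ consist of $N$ disjoint discs with radii $1,\frac12,\dots,\frac1N$. Its perimeter is of order $\ln N$, and its convex hull can be arbitrarily large. Still, $\mathcal C_\infty(K)\le1$. One fixed budget therefore eradicates all these sets.

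The paper proceeds as follows. Section 2 collects basic facts about motions with finite perimeter, and Section 3 proves (1.4). In Section 4 we show that, for every $\eta>0$,
$$M_T(K)\le(1+\eta)\left(\int_0^T\frac{dt}{|B_t(K)|}\right)^{-1}+C_\eta T^{n-1},$$
where $|B_t(K)|$ is the volume of the open $t$-neighborhood of $K$. The leading constant is optimal. Indeed, for the $\varepsilon$-neighborhood of a closed $\mathcal C^2$ hypersurface $\Sigma$, the threshold is asymptotic to $2\mathcal H^{n-1}(\Sigma)/\ln(1/\varepsilon)$.

Section 5 returns to (1.1), with a bistable $f$ for which the state $1$ is invasive. We bound its eradication threshold from both sides by the values of $\mathcal C_\infty$ on two unions of grid cubes. These coincide when the initial datum is the characteristic function of such a union. Section 6 finds the worst-case order of the duality gap for dyadic sets in the unit cube. Section 7 shows that, for disconnected planar sets, giving priority to the most curved parts of the boundary can raise the required budget by an arbitrarily large factor.

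Earlier results on eradication are of three kinds. In the plane, a budget larger than the perimeter of the convex hull is sufficient [8, Theorem 3.1]. For convex planar sets, Bianchini, Bressan and Chiri [4] determined the optimal strategies. For a fully contaminated island, Bressan, Marchini and Staicu [9] gave a sufficient condition in terms of width and a necessary isoperimetric condition. See [6] for a survey. We know of no earlier condition for general sets that is both necessary and sufficient, even up to constants.

Several ideas come from other fields. Set functions that count covering balls scale by scale go back to Netrusov [15]. The link between coverings with prescribed radii and firefighting on trees is due to Chakrabarty, Goyal and Krishnaswamy [10]. Section 6 adapts the $\log^*$ integrality gap of Chalermsook and Chuzhoy [11] for trees, and a rounding argument of Adjiashvili, Baggio and Zenklusen [1]. In ecology, the value of treating small outlying patches first was pointed out by Moody and Mack [14].

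## 2 Preliminaries

We write $|\cdot|$ for Lebesgue measure, $P(\cdot)$ for perimeter in $\mathbb R^n$, and $\omega_n=|B(0,1)|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$.

As in [8], a *motion* on $[0,T]$ is a bounded set $\Omega\subset\,]0,T[\,\times\mathbb R^n$ with finite perimeter. Its slices define a BV map $t\mapsto\mathbf 1_{\Omega(t)}\in \mathbf L^1(\mathbb R^n)$. We take this map left continuous on $]0,T]$ and right continuous at $0$. Identities and inclusions between slices are understood up to null sets.

Let $\nu=(\nu_0,\nu_x)$ be the inner normal on the reduced boundary $\partial^*\Omega$ in the open strip. The *effort measure* is
$$\mu_\Omega\doteq L(\nu)\,\mathcal H^n\llcorner\partial^*\Omega,\qquad L(\nu)\doteq\big(|\nu_x|-\nu_0\big)^+. \tag{2.1}$$
A motion is *admissible* if the projection of $\mu_\Omega$ on the time axis has a bounded density $\mathcal E_\Omega$. For smooth motions this density is (1.2). An admissible motion *eradicates $K$ in time $T$* if $\Omega(0)=K$ and $\Omega(T)=\emptyset$. The threshold $M_T(K)$ is the infimum of $\|\mathcal E_\Omega\|_{\mathbf L^\infty}$ over these motions.

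Since $L(1,0)=0$, an instantaneous enlargement costs nothing. Two motions can thus be concatenated with no extra effort whenever the final set of the first is contained in the initial set of the second. In particular, $M_T$ is nonincreasing in $T$.

By (2.1) we have the inequality between measures
$$D_t\mathbf 1_\Omega\ \ge\ |D_x\mathbf 1_\Omega|-\mu_\Omega. \tag{2.2}$$
Integrating it, for every open set $U$ and $0\le s<t\le T$ we obtain
$$|\Omega(t)\cap U|\ \ge\ |\Omega(0)\cap U|-\mu_\Omega\big(]0,t[\,\times U\big), \tag{2.3}$$
$$|\Omega(t)|-|\Omega(s)|\ \ge\ \int_s^tP(\Omega(\tau))\,d\tau-\mu_\Omega\big([s,t[\,\times\mathbb R^n\big). \tag{2.4}$$

**Lemma 2.1.** *Let $K$ be compact.*

*(i) For any two motions, both $\mu_{\Omega\cup\Omega'}$ and $\mu_{\Omega\cap\Omega'}$ are bounded by $\mu_\Omega+\mu_{\Omega'}$.*

*(ii) The free motion $F_K\doteq\{(t,x)\,;\ d(x,K)<t<T\}$ starts from $K$ and has zero effort.*

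*(iii) Let $\Omega_1,\Omega_2,\dots$ be admissible motions, all contained in one bounded set. Assume that $\Omega_k(T)=\emptyset$, that $\sum_k\mathcal E_{\Omega_k}\le M$, and that $K\subseteq\bigcup_k\Omega_k(0)$ up to a null set. Then $K$ is eradicated in time $T$ by a motion with $\Omega(t)\subseteq B_t(K)$ and $\mathcal E_\Omega\le\sum_k\mathcal E_{\Omega_k}$.*

**Proof. 1.** Almost every point of the reduced boundary of a union or an intersection lies on the reduced boundary of one of the two sets, with the same normal [13, Theorem 16.3]. This gives (i). Statement (ii) holds because $|\nabla d(\cdot,K)|=1$ a.e. outside $K$.

**2.** If a motion is contained in $]0,T[\,\times B$, the total mass of the signed measure $D_t\mathbf 1_\Omega$ is at most $|B|$. By (2.2), its perimeter in the strip is then at most $2|B|+3\|\mu_\Omega\|$. Hence the finite unions of the $\Omega_k$ have uniformly bounded perimeters, and $\Omega'\doteq\bigcup_k\Omega_k$ is a motion.

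Since $L$ is convex, (i) and Reshetnyak's lower semicontinuity theorem [2, Theorem 2.38] yield $\mu_{\Omega'}\le\sum_k\mu_{\Omega_k}$. By (2.4) we have $\sum_k|\Omega_k(t)|\le M(T-t)$, so $\Omega'(T)=\emptyset$. The motion $\Omega=\Omega'\cap F_K$ proves (iii). $\square$

Two facts about coverings will be used repeatedly. First, a covering with weight $A$ satisfies
$$\sum_{r_k\le t}r_k^n\ \le\ \int_0^t n s^{n-1}\,\#\{k\,;\ r_k>s\}\,ds\ \le\ nAt. \tag{2.5}$$
Second, a cube of side $\ell$ is covered by $n^n$ balls of radius $\ell$. Set $t_j=2^{-j}T$, and suppose that almost all of $K$ is covered by a family of cubes consisting of at most $At_j^{1-n}$ cubes of side $t_j$ for each $j\ge0$. Summing a geometric series gives
$$\mathcal C_T(K)\le 2n^nA. \tag{2.6}$$

## 3 A necessary and sufficient condition for eradication

**Theorem 3.1.** *For each $n\ge2$ there is a constant $C$ such that, for every compact $K\subset\mathbb R^n$ and every $T\in\,]0,\infty]$,*
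$$C^{-1}\,\mathcal C_T(K)\ \le\ M_T(K)\ \le\ C\,\mathcal C_T(K).$$

The lower bound must hold for all motions, including those that split a patch, or hold it back for a while and later release it. The next lemma shows that almost every contaminated point requires a definite amount of effort near it, on some scale. The argument is a space-time version of the density estimates for minimal boundaries. Set $\kappa\doteq2^{-n}\omega_n$.

**Lemma 3.1.** *Let $\Omega$ be a motion with $\Omega(T)=\emptyset$. For a.e. $x\in\Omega(0)$ there is a radius $r=r(x)\in\,]0,T]$ such that*
$$\mu_\Omega\big(]0,r[\,\times B(x,r)\big)\ \ge\ \kappa r^n. \tag{3.1}$$

**Proof. 1.** Call $g_x(r)$ the left side of (3.1). For $j\geq1$, let $\varphi_j$ be the density of the absolutely continuous part of the measure $U\mapsto\mu_\Omega(]0,T/j[\,\times U)$. By the differentiation theorem, for a.e. $x$,
$$\limsup_{r\to0}\frac{g_x(r)}{\omega_nr^n}\le\inf_j\varphi_j(x).$$
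The right side vanishes a.e., because $\int\varphi_j\,dx\to0$.

Fix a density point $x$ of $\Omega(0)$ where $g_x(r)=o(r^n)$, and set $m(t)\doteq|\Omega(t)\cap B(x,t)|$. By (2.3),
$$m(t)=(1+o(1))\,\omega_nt^n\qquad\text{as }t\to0. \tag{3.2}$$

**2.** Let $G=\Omega\cap F_{\{x\}}$ be the part of $\Omega$ inside the cone $|y-x|<t$. By Lemma 2.1 we have $\mu_G\le\mu_\Omega$, and $\mu_G$ is concentrated on the closed cone. Applying (2.4) to $G$ and using the isoperimetric inequality, we get
$$m(t)\ \ge\ z(t)-g_x(t),\qquad z(t)\doteq\int_0^tn\,\omega_n^{1/n}\,m(s)^{1-1/n}\,ds. \tag{3.3}$$

**3.** Assume that $g_x(t)<\kappa t^n$ for all $t\in\,]0,T]$. Let $t^*$ be the supremum of the times $t\le T$ such that $m(s)\ge\kappa s^n$ on $]0,t]$. By (3.2), $t^*>0$.

For $s<t^*$ the integrand in (3.3) is at least $2\kappa ns^{n-1}$, with strict inequality for small $s$. Hence $z(t)>2\kappa t^n$ at $t=t^*$, and by continuity also for nearby $t\le T$. At all these times, (3.3) gives $m(t)>\kappa t^n$. Therefore $t^*=T$ and $m(T)>0$. This contradicts $\Omega(T)=\emptyset$. $\square$

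For a closed cube $Q$, let $3Q$ be the open concentric cube with triple side. Set $c_0\doteq\min\{2^{-n}\kappa,\,10^{-n}\}$.

**Lemma 3.2.** *Let $\Omega$ eradicate $K$ in time $T$, and set $t_j=2^{-j}T$. Let $\mathcal Q_j$ be the family of closed cubes $Q$ of the grid $t_j\mathbb Z^n$ such that $\mu_\Omega(]0,t_j[\,\times3Q)\ge c_0t_j^n$. Then $\bigcup_{j\ge0}\mathcal Q_j$ covers almost all of $K$, and*
$$\#\mathcal Q_j\ \le\ C_1\,t_j^{-n}\int_0^{t_j}\mathcal E_\Omega(t)\,dt,\qquad C_1\doteq3^n/c_0. \tag{3.4}$$
*Moreover, every cube of the grid $t_J\mathbb Z^n$ that lies in $K$ is contained in a cube of $\mathcal Q_0\cup\dots\cup\mathcal Q_J$.*

**Proof. 1.** The triples of the cubes of one grid overlap at most $3^n$ times. This gives (3.4). If $t_j/2<r(x)\le t_j$, then by (3.1) every cube of the grid $t_j\mathbb Z^n$ containing $x$ belongs to $\mathcal Q_j$. This gives the covering property.

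**2.** Let $Q\subseteq K$ be a cube of the grid $t_J\mathbb Z^n$. If $r(x)>t_J$ at some point of $Q$, step 1 provides a cube of some $\mathcal Q_j$, $j<J$, that contains $Q$.

Otherwise, Vitali's lemma gives disjoint balls $B(x_i,r(x_i))\subseteq3Q$ whose fivefold enlargements cover almost all of $Q$. Then
$$t_J^n\le5^n\omega_n\sum_ir(x_i)^n\le10^n\,\mu_\Omega\big(]0,t_J[\,\times3Q\big),$$
so $Q\in\mathcal Q_J$. $\square$

**Proof of Theorem 3.1. 1.** A covering with finite weight has bounded radii, so $\mathcal C_\infty=\inf_T\mathcal C_T$. It therefore suffices to consider $T<\infty$.

If $\Omega$ eradicates $K$ with effort $\le M$, then (3.4) gives $\#\mathcal Q_j\le C_1Mt_j^{1-n}$. By (2.6), $\mathcal C_T(K)\le2n^nC_1M$.

**2.** Conversely, take a covering with weight $A$ and radii $\le T$, and discard the balls that do not meet $K$. Define
$$\Omega_k(t)\doteq B\Big(x_k,\ \min\{r_k+t,\ 3(r_k-t)\}\Big), \tag{3.5}$$
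which is empty for $t\ge r_k$. This ball expands freely until time $r_k/2$. After that it has inward speed $3$ and radius at most $3t$. Hence
$$\mathcal E_{\Omega_k}(t)\le4n\omega_n(3t)^{n-1}\,\mathbf 1_{]r_k/2,\,r_k[}(t). \tag{3.6}$$
By (1.3), the sum of these efforts is at most $4n\omega_n3^{n-1}A$. Lemma 2.1(iii) completes the proof. $\square$

**Remark 3.1.** The infimum $T^*$ of the eradication times with budget $M$ satisfies
$$\inf\{T\,;\ \mathcal C_T(K)\le CM\}\ \le\ T^*\ \le\ \inf\{T\,;\ \mathcal C_T(K)<M/C\}.$$
This solves **(MTP)** up to a constant factor in the budget.

## 4 An integral test with optimal constant

For a nonempty compact set $K$, define
$$I_T(K)\doteq\int_0^T\frac{dt}{|B_t(K)|}.$$
We shall use Kneser's inequality [12]:
$$|B_{\lambda t}(K)|\le\lambda^n|B_t(K)|\qquad\text{for }\lambda\ge1. \tag{4.1}$$
For a finite set it follows by a homothety in each Voronoi cell. The general case follows by monotone approximation.

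**Theorem 4.1.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and $n$, such that every nonempty compact set $K$ satisfies*
$$M_T(K)\le\frac{1+\eta}{I_T(K)}+C_\eta T^{n-1}\qquad\text{for all }0<T<\infty. \tag{4.2}$$
*Moreover, $M_\infty(K)\le C/I_\infty(K)$.*

**Proof. 1.** We can assume $|K|>0$, since otherwise the threshold is zero. Choose $q\ge2$ such that
$$\Big(\frac{q+1}{q-1}\Big)^n\Big(\frac q{q-1}\Big)^{n+1}\le1+\eta, \tag{4.3}$$
and set
$$M_0\doteq\frac{1+\eta}{I_T(K)}+q\,\omega_n(q+1)^nT^{n-1}.$$
The strategy is planned backward in time. At each stage we split off the piece that will be treated last, in such a way that the integral $I$ does not decrease.

**2.** Let $0<t\le T$, and let $S\subseteq K$ be a compact set with $|S|>0$ and $I_t(S)\ge I_T(K)$. Write $v(s)=|B_s(S)|$ and $t'=(1-1/q)t$. For $z\in\mathbb R^n$, define
$$a(z)\doteq\big|B_t(S)\cap B(z,(q+1)t)\big|,\qquad g(z)\doteq\int_0^{t'}\frac{\big|B_s(S)\cap B(z,(q-1)t)\big|}{v(s)^2}\,ds.$$
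By Fubini's theorem,
$$\int a\,dz=\omega_n(q+1)^nt^n\,v(t),\qquad \int g\,dz=\omega_n(q-1)^nt^n\,I_{t'}(S).$$
Since $v$ is increasing, $I_{t'}(S)\ge(1-1/q)I_t(S)$. Hence there is a point $z$ with $g(z)>0$ and
$$g(z)\ \ge\ \Big(\frac{q-1}{q+1}\Big)^n\,\frac{q-1}q\,\frac{I_t(S)}{v(t)}\,a(z). \tag{4.4}$$
Set
$$S'=S\cap\overline B(z,qt),\qquad S''=S\setminus B(z,qt),\qquad h=a(z)/M_0.$$
Because $g(z)>0$, the set $S'$ is nonempty. Thus $\omega_nt^n\le|B_t(S')|\le a(z)\le\omega_n(q+1)^nt^n$, which gives
$$\frac{\omega_nt^n}{M_0}\le h\le\frac tq,\qquad|B_t(S')|\le M_0h. \tag{4.5}$$

For $s\le t$, the set $B_s(S'')$ is contained in $B_s(S)\setminus B(z,(q-1)t)$. Using the inequality $\frac1{v-e}\ge\frac1v+\frac e{v^2}$ for $0\le e\le v$, and then (4.1), we find
$$I_{t-h}(S'')\ \ge\ I_t(S)-\frac h{v(t')}+g(z)\ \ge\ I_t(S)-\Big(\frac q{q-1}\Big)^n\frac h{v(t)}+g(z)\ \ge\ I_t(S). \tag{4.6}$$
The last inequality follows from (4.3), (4.4) and $M_0I_t(S)\ge1+\eta$. Here we use the convention $I_t(\emptyset)=+\infty$.

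**3.** Start from $(S_0,t_0)=(K,T)$ and iterate step 2, setting $S_{k+1}=S_k''$ and $t_{k+1}=t_k-h_k$. Stop if $|S_{k+1}|=0$.

If the process never stops, then $t_k\to0$ by (4.5). In that case (4.6) gives
$$|S_k|\le \frac{t_k}{I_{t_k}(S_k)}\le \frac{t_k}{I_T(K)}\to0.$$
In either case the pieces $S_k'$ cover almost all of $K$.

**4.** We let $S_k'$ expand freely, and sweep it away with a hyperplane during $[t_{k+1},t_k]$. Let $w(y_1)$ be the $(n-1)$-dimensional measure of the section of $B_{t_k}(S_k')$ with first coordinate $y_1$. Define
$$\psi(y_1)\doteq t_{k+1}+\frac1{M_0}\int_{-\infty}^{y_1}w(s)\,ds,\qquad\Omega_k\doteq\big\{(t,y)\,;\ d(y,S_k')<t<\psi(y_1)\big\}.$$
By (4.5), $\psi$ takes values in $[t_{k+1},t_k]$. We have $\Omega_k(0)=S_k'$, and $\Omega_k(t)=\emptyset$ for $t\ge t_k$.

The effort measure of $\Omega_k$ is carried by the Lipschitz graph $t=\psi(y_1)$ over $B_{t_k}(S'_k)$. On this graph, $L(\nu)\,d\mathcal H^n=(1+\psi')\,dy$. For every time interval $Z$ we thus have
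$$\mu_{\Omega_k}(Z\times\mathbb R^n)\le\int_{\{\psi\in Z\}}(1+\psi')\,w\,dy_1=\int_{\{\psi\in Z\}}(M_0+w)\,\psi'\,dy_1\le(M_0+\sup w)\,\big|Z\cap[t_{k+1},t_k]\big|.$$
Since $w\le\omega_{n-1}((q+1)T)^{n-1}$, Lemma 2.1(iii) yields (4.2).

**5.** From $|B_t(K)|\ge\omega_nt^n$ we get $I_\infty-I_T\le T^{1-n}/((n-1)\omega_n)$. Choose $T$ so that the right side equals $I_\infty/2$, and apply (4.2) with $\eta=1$. This proves the last statement. $\square$

**Remark 4.1.** For evenly spread sets, the integral test also gives a lower bound. Suppose that $K$ carries an absolutely continuous probability measure $\sigma$ with $\sigma(B(x,r))\le\Lambda r^n/|B_r(K)|$ for all $x$ and $r$. Any covering with weight $A$ then satisfies
$$1\le\Lambda\sum_k\frac{r_k^n}{|B_{r_k}(K)|}\le\Lambda\sum_k\int_0^{r_k}\frac{ns^{n-1}}{|B_s(K)|}\,ds\le n\Lambda A\,I_\infty(K).$$
Hence $M_\infty(K)$ is comparable to $1/I_\infty(K)$, with constants depending on $n$ and $\Lambda$.

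For example, let $K$ be the closed $\varepsilon$-neighborhood of a fixed compact Ahlfors regular set of dimension $d$. As $\varepsilon\to0$, the threshold has order $\varepsilon^{n-1-d}$ if $d<n-1$, order $1/\ln(1/\varepsilon)$ if $d=n-1$, and order $1$ if $d>n-1$.

For smooth sets of the critical dimension we can find the exact constant. The proof also shows that the factor $1+\eta$ in (4.2) cannot be replaced by a number smaller than $1$, whatever the coefficient of $T^{n-1}$.

**Theorem 4.2.** *Let $\Sigma\subset\mathbb R^n$ be a compact embedded $\mathcal C^2$ hypersurface without boundary, and let $K_\varepsilon$ be its closed $\varepsilon$-neighborhood. For every $T\in\,]0,\infty]$,*
$$\lim_{\varepsilon\to0}\ M_T(K_\varepsilon)\,\ln\frac1\varepsilon\ =\ 2\,\mathcal H^{n-1}(\Sigma).$$

**Proof. 1.** Set $H=\mathcal H^{n-1}(\Sigma)$ and $T_\varepsilon=(\ln\varepsilon)^{-2}$. Since $|B_s(\Sigma)|\sim2Hs$ as $s\to0$, we have $I_{T_\varepsilon}(K_\varepsilon)\sim\ln(1/\varepsilon)/(2H)$. Applying (4.2) with horizon $T_\varepsilon$ and then letting $\eta\to0$ gives the upper bound.

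**2.** Let $\Omega$ eradicate $K_\varepsilon$ with effort at most $M$. We can assume $M\le3H/\ln(1/\varepsilon)$ and $\Omega(t)\subseteq B_{t+\varepsilon}(\Sigma)$. Extend $\Omega$ by the empty set, and write $m(t)=|\Omega(t)|$.

By (2.4) and the isoperimetric inequality, $m'\ge n\omega_n^{1/n}m^{1-1/n}-M$ in distributions. If the right side were ever positive, $m$ could not decrease afterward. Therefore
$$m(t)\le CM^{n/(n-1)}\qquad\text{for all }t. \tag{4.7}$$

**3.** Let $d$ be the distance from $\Sigma$. Near $\Sigma$, the field $X=\nabla(d^2/2)$ is $\mathcal C^1$, with $|X|=d$ and $\operatorname{div}X\ge1-bd$ for some constant $b=b(\Sigma)$. By the divergence theorem,
$$s\,P(G)\ge(1-bs)|G|\qquad\text{for all }G\subseteq B_s(\Sigma),\quad s\le\delta,$$
provided $\delta$ is small. With $s=t+\varepsilon$, (2.4) now gives $(e^{bs}m/s)'\ge-Me^{bs}/s$. Integrating over $\varepsilon\le s\le\delta$ yields
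$$M\ln\frac\delta\varepsilon\ \ge\ e^{-b\delta}\,\frac{|K_\varepsilon|}\varepsilon-\frac{m(\delta-\varepsilon)}\delta.$$
By (4.7), the right side tends to $2He^{-b\delta}$ as $\varepsilon\to0$. Letting $\delta\to0$ gives the lower bound. $\square$

## 5 Eradication for the reaction-diffusion equation

We now consider (1.1) on $\mathbb R^n$, under the following assumption.

- **(A)** *The function $f\in\mathcal C^1([0,1])$ vanishes at $0$, $\theta$ and $1$. It is negative on $]0,\theta[$ and positive on $]\theta,1[$. Moreover $f'(0)<0$, $f'(1)<0$, and $\int_0^1f>0$.*

A control is a measurable function $\alpha\ge0$ that is bounded on each strip $[0,T]\times\mathbb R^n$. Let $\bar u:\mathbb R^n\to[0,1]$ be a measurable initial datum with compact support. We define $M^{RD}(\bar u)$ as the infimum of the budgets $M$ for which some control satisfies
$$\int\alpha(t,x)\,dx\le M\quad\text{for a.e. }t,\qquad\lim_{t\to\infty}\|u(t,\cdot)\|_{\mathbf L^\infty}=0.$$

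Fix $0<\theta_-<\theta<\theta_+<1$. We use a classical fact about the uncontrolled equation [3]: if $Q$ is a sufficiently large cube, the solution with initial datum $\theta_+\mathbf 1_Q$ converges to $1$ locally uniformly. Fix a side length $R$ with this property.

Among the closed cubes of the grid $R\mathbb Z^n$, let $K^-$ be the union of those on which $\bar u\ge\theta_+$ a.e. Let $K^+$ be the union of those on which $\operatorname{ess\,sup}\bar u>\theta_-$.

**Theorem 5.1.** *Let **(A)** hold. There is a constant $C$, depending only on $n,f,\theta_\pm,R$, such that every initial datum as above satisfies*
$$C^{-1}\,\mathcal C_\infty(K^-)\ \le\ M^{RD}(\bar u)\ \le\ C\,\mathcal C_\infty(K^+).$$
*In particular, $M^{RD}(\mathbf 1_K)$, $M_\infty(K)$ and $\mathcal C_\infty(K)$ are comparable, uniformly over all finite unions $K$ of grid cubes.*

**Proof.** In this proof, constants may depend on $n,f,\theta_\pm,R$. Let $\Lambda$ be the Lipschitz constant of $f$. On a ball $B(x,\rho)$ we shall use the barrier
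$$Z(s,y)\doteq e^{\Lambda s}\,\frac{|y-x|^2+2ns}{\rho^2}. \tag{5.1}$$
It satisfies $Z_s-\Delta Z=\Lambda Z$, and $Z\ge1$ on the boundary of the ball.

**1.** Set $\gamma=(1-\theta_+)/3$, and let $Q$ be a grid cube. At some time $\tau$, the uncontrolled solution starting from $\theta_+\mathbf 1_Q$ is at least $\theta_++2\gamma$ on $3Q$.

Let $v$ solve the same problem on a large ball $D_Q$ concentric with $Q$, with zero boundary data. The difference of the two solutions is bounded by (5.1). We can therefore fix the radius of $D_Q$ so that $v(\tau,\cdot)\ge\theta_++\gamma$ on $3Q$. Set
$$\delta\doteq\min\big\{\gamma e^{-\Lambda\tau}(4\pi\tau)^{n/2},\ \theta_+R^n/2\big\}.$$
Given a controlled solution $u$, call $Q$ *occupied* at time $t$ if $\int_Q(\theta_+-u(t,x))^+dx\le\delta$.

**2.** Suppose that $Q$ is occupied at time $t$ and
$$\int_t^{t+\tau}\!\!\int_{D_Q}\alpha\,dx\,ds\ \le\ \delta e^{-\Lambda\tau}. \tag{5.2}$$
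We claim that all $3^n$ grid cubes meeting $Q$ are occupied at time $t+\tau$.

Take $t=0$. On $D_Q$, the function $z=v-u$ satisfies $z_s-\Delta z=k(s,y)z+\alpha u$ with $|k|\le\Lambda$, and $z\le0$ on the lateral boundary. Denoting the heat kernel by $G_s$, the comparison principle gives
$$z(\tau)\le e^{\Lambda\tau}\,G_\tau*\big[(\theta_+-u(0))^+\mathbf 1_Q\big]+e^{\Lambda\tau}\int_0^\tau G_{\tau-s}*\big[\alpha(s)\mathbf 1_{D_Q}\big]\,ds.$$
The first term is at most $\gamma$ everywhere. On $3Q$, the function $(\theta_+-u(\tau))^+$ is thus bounded by the second term. By (5.2), this term has integral at most $\delta$, which proves the claim.

**3.** Suppose that $\alpha$ drives $u$ to zero with budget $M$. Let $\mathcal S_0$ consist of the cubes of $K^-$. Given $\mathcal S_k$, let $\mathcal D_k\subseteq\mathcal S_k$ consist of the cubes for which (5.2) fails at $t=k\tau$. Let $\mathcal S_{k+1}$ consist of all grid cubes that meet a cube of $\mathcal S_k\setminus\mathcal D_k$.

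By step 2, every cube of $\mathcal S_k$ is occupied at time $k\tau$. Hence $\mathcal S_k$ is eventually empty. The balls $D_Q$ have bounded overlap, so $\#\mathcal D_k\le CM$.

We now build a set motion. During $]kR,(k+1)R[$, let the cubes of $\mathcal S_k\setminus\mathcal D_k$ expand freely, and shrink each cube of $\mathcal D_k$ to its center with inward speed $1/2$. The effort is at most $3nR^{n-1}\#\mathcal D_k$. The final set is contained in the union of $\mathcal S_{k+1}$, so these motions can be concatenated.

This gives $M_\infty(K^-)\le CM$. The lower bound follows from Theorem 3.1.

**4.** For the upper bound, we first find constants $\rho$ and $\bar\alpha$ such that $u(k+1,x)\le\theta_-$ in each of the following cases:

- (a) $u(k,\cdot)\le\theta_-$ a.e. on $B(x,\rho)$;
- (b) $\alpha=\bar\alpha$ on $]k,k+1[\,\times B(x,\rho)$.

In case (a), let $\xi'=f(\xi)$ with $\xi(0)=\theta_-$. By comparison, $u(k+s,\cdot)\le\xi(s)+Z(s,\cdot)$ on the ball. In case (b), $u(k+s,\cdot)\le e^{(\Lambda-\bar\alpha)s}+Z(s,\cdot)$ there. Since $\xi(1)<\theta_-$ and $Z(1,x)=2ne^\Lambda/\rho^2$, it suffices to take $\rho$ and $\bar\alpha$ large.

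**5.** Take a covering of $K^+$ with weight $A$. A cube that meets a ball with $r_k>R$ is contained in $B(x_k,(1+\sqrt n)r_k)$. The other cubes of $K^+$ are covered a.e. by the balls with $r_k\le R$. By (2.5) there are at most $n\omega_nAR^{1-n}$ of them, and each lies in a ball of radius $\sqrt nR$.

Rounding up all these radii, we cover $K^+$ by finitely many balls $B(y_i,q_i\rho)$. Here the $q_i$ are positive integers with
$$\#\{i\,;\ q_i>s\}\le CAs^{1-n}\qquad\text{for all }s>0. \tag{5.3}$$
Set $\rho_i(k)=\rho\min\{q_i+k,\,3q_i-k\}$. During $]k,k+1[$, let $\alpha=\bar\alpha$ on the shells
$$\Big\{y\,;\ \big||y-y_i|-\rho_i(k)\big|\le2\rho\Big\},\qquad q_i\le k<3q_i,$$
and let $\alpha=0$ elsewhere. Each shell has volume at most $Ck^{n-1}$. By (5.3), $\int\alpha\,dx\le CA$.

**6.** We show by induction that $\{u(k,\cdot)>\theta_-\}\subseteq\bigcup_iB(y_i,\rho_i(k))$ up to a null set. This holds for $k=0$.

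Suppose $u(k+1,x)>\theta_-$. By (a), there is an index $i$ with $k<3q_i$ and $|x-y_i|<\rho_i(k)+\rho$. If $k<q_i$, this bound equals $\rho_i(k+1)$. If $k\ge q_i$, then (b) forces $|x-y_i|<\rho_i(k)-\rho=\rho_i(k+1)$. This completes the induction.

For large $k$ all the balls are empty, so $u\le\theta_-$ everywhere. Comparison with $\xi$ then gives $u\to0$ uniformly. $\square$

**Remark 5.1.** The function $\mathcal C_\infty$ is homogeneous of degree $n-1$ under dilations. By scaling, Theorem 5.1 holds for $u_t=\varepsilon\Delta u+\varepsilon^{-1}f(u)-\alpha u$, with the grid $\varepsilon R\mathbb Z^n$ and a constant independent of $\varepsilon$.

## 6 The duality gap

In the optimality conditions of [8], the constraint $\mathcal E(t)\le M$ enters through a multiplier $\lambda(t)$, which prices effort at time $t$. One may ask how well such prices can certify that eradication is impossible. With horizon $T=1$, the best lower bound they give is
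$$M^\flat(K)\doteq\sup_\lambda\ \inf_\Omega\int_0^1\lambda(t)\,\mathcal E_\Omega(t)\,dt\ \le\ M_1(K).$$
Here $\lambda\ge0$ has integral $1$, and $\Omega$ ranges over all motions that eradicate $K$ in time $1$.

In this section, a *cube of level $j$* is a closed dyadic subcube of $[0,1]^n$ with side $2^{-j}$. Let $\mathcal K_J$ be the family of nonempty unions of cubes of level $J$. Let $\log^*J$ be the number of times $\log_2$ must be applied to $J$ to reach a value $\le1$.

**Theorem 6.1.** *For every $J\ge2$,*
$$c\,\log^*J\ \le\ \max_{K\in\mathcal K_J}\frac{M_1(K)}{M^\flat(K)}\ \le\ C\,\log^*J.$$

**Proof. 1.** Fix $K\in\mathcal K_J$ and $A>M^\flat(K)$. Call *pixels* the cubes of level $J$ in $K$. Call a family $\mathcal F$ of cubes of levels $\le J$ *complete* if each pixel is contained in one of its members. Let $N_j(\mathcal F)$ be the number of members of level $j$.

Given a probability vector $(p_0,\dots,p_J)$, take $\lambda=\sum_jp_j2^j\,\mathbf 1_{]0,2^{-j}[}$. Choose an eradicating motion with $\int\lambda\mathcal E_\Omega\,dt\le A$. Lemma 3.2 gives a complete family with
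$$\sum_jp_j\,2^{-j(n-1)}N_j(\mathcal F)\le C_1A.$$
There are finitely many complete families. By von Neumann's minimax theorem, there is a random complete family for which each $N_j$ has expectation at most $b_j\doteq C_1A\,2^{j(n-1)}$. Let $x_Q$ be the probability that it contains $Q$. Then
$$\sum_{Q\supseteq P}x_Q\ge1\quad\text{for each pixel }P,\qquad\sum_{Q\text{ of level }j}x_Q\le b_j. \tag{6.1}$$

**2.** The levels with $b_j\le1/4$ contribute at most $1/2$ to the first sum in (6.1). Let $j_0,\dots,J$ be the other levels, so that $b_{j_0+i}\ge2^i/4$.

Define $a_0=0$ and $a_{s+1}=2^{a_s}$. Split these levels into the blocks $\{j\le J\,;\ a_s\le j-j_0<a_{s+1}\}$. There are $m\le\log^*J+2$ nonempty blocks, and each block $\mathcal B$ satisfies
$$\#\mathcal B\le4b_j\qquad\text{for all }j\in\mathcal B. \tag{6.2}$$
Assign each pixel to a block that contributes at least $1/(2m)$ to its sum in (6.1).

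**3.** We round each block separately, following [1, Lemma 6]. Consider the polytope of vectors $y\ge0$, indexed by the cubes with level in $\mathcal B$, such that
$$\sum_{Q\supseteq P}y_Q\ge1\quad\text{for each $P$ assigned to }\mathcal B,\qquad\sum_{Q\text{ of level }j}y_Q\le2mb_j\quad\text{for }j\in\mathcal B. \tag{6.3}$$
It contains the restriction of $2mx$, so it has a vertex $y$. Call a cube $Q$ in the support of $y$ *loose* if $\sum_{Q'\supseteq Q}y_{Q'}<1$.

At a vertex, the size of the support equals the rank of the active constraints in (6.3), restricted to the support. Once restricted, an active pixel constraint is determined by the smallest cube of the support containing that pixel. This cube is not loose. The rank is therefore at most $\#\mathcal B$ plus the number of support cubes that are not loose. Hence there are at most $\#\mathcal B$ loose cubes.

Select all loose cubes, and all cubes with $y_Q\ge1$. For each pixel assigned to $\mathcal B$, the largest support cube containing it is selected. By (6.2) and (6.3), at most $(2m+4)b_j$ cubes of level $j$ are selected.

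Doing this for every block and using (2.6) and Theorem 3.1, we obtain $M_1(K)\le CmA$. This proves the upper bound.

**4.** For the lower bound we construct generations $\mathcal G_i$ of nonoverlapping cubes with levels at most $J_i$, where
$$\mathcal G_0=\{[0,1]^n\},\qquad J_0=0,\qquad J_{i+1}=n\big(J_i+2^{nJ_i}\big).$$
Assign distinct integers $p(Q)\in\,]J_i,\,J_i+2^{nJ_i}]$ to the cubes $Q\in\mathcal G_i$. If $Q$ has side $\ell$, divide it into equal cells of side $s=2^{-(n-1)p(Q)}\ell$. In each cell choose one dyadic cube of side $\ell'=2^{-np(Q)}<s$. These cubes are the *children* of $Q$, and their number is
$$N=(\ell/s)^n=(\ell')^{1-n}. \tag{6.4}$$
Let $\mathcal G_{i+1}$ consist of all the children of cubes in $\mathcal G_i$. Children of different cubes have different sizes, whether or not these cubes belong to the same generation. Let $K_m$ be the union of $\mathcal G_m$.

**5.** We claim that $\mathcal C_\infty(K_m)\ge c$, independently of $m$. Suppose that $K_m$ has a covering with small weight $A$. For a cube $Q$ of side $\ell$, set
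$$w(Q)\doteq\sum_{B(x_k,r_k)\cap Q\ne\emptyset}(r_k/\ell)^n.$$
Call $Q$ *good* if $w(Q)\le\delta\doteq4^{-n-1}$. All radii are at most $A^{1/(n-1)}$, so by (2.5) the unit cube is good when $A$ is small.

Let $Q\in\mathcal G_i$ be good. A ball of radius $r$ meets at most $4^n\max\{1,(r/\sigma)^n\}$ cubes of a grid with mesh $\sigma$. With (6.4), this gives three estimates.

- The balls with $r_k>s$ meet at most $4^n\delta N$ children of $Q$.
- There are at most $AN$ balls with $\ell'<r_k\le s$. They meet at most $4^nAN$ children.
- By (2.5), the balls with $r_k\le\ell'$ contribute at most $4^nnAN$ to the sum of $w$ over all children.

Hence at most $4^n(\delta+A+nA/\delta)N$ children fail to be good. This is less than $N$ if $A$ is below a constant depending only on $n$.

By induction, $\mathcal G_m$ contains a good cube. The balls cover at most a fraction $\omega_n\delta<1$ of its volume, which is a contradiction. The claim follows, and Theorem 3.1 gives $M_1(K_m)\ge c$.

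**6.** For each $i=1,\dots,m$, the cubes of $\mathcal G_i$ cover $K_m$. Cover each of them by $n^n$ balls with radius equal to its side. By (3.5) and Lemma 2.1(iii), we obtain a motion $\Omega^i$ that eradicates $K_m$ in time $1$.

By (3.6) and (6.4), the children of one cube require a total effort at most $C$, and only during $]\ell'/2,\ell'[$. These time intervals are pairwise disjoint across all parents and all generations. Therefore
$$\sum_{i=1}^m\mathcal E_{\Omega^i}(t)\le C\qquad\text{for a.e. }t.$$
For every $\lambda$, one of these $m$ motions has weighted cost at most $C/m$. Thus $M^\flat(K_m)\le C/m$.

Given $J$, choose $m$ with $J_m\le J<J_{m+1}$. Then $K_m\in\mathcal K_J$, and its ratio $M_1/M^\flat$ is at least $\max\{1,cm\}$. Since $J_{i+1}\le2^{2^{J_i}}$ for large $i$, we have $\log^*J\le2m+C$. This proves the lower bound. $\square$

## 7 Curvature and the order of treatment

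Conjecture 8.1 in [8] proposes that an optimal control acts where the curvature is largest. For convex planar sets this was proved in [4]. We end with an example showing how costly the corresponding priority rule can be for a disconnected set.

We need one estimate. Suppose that a covering with weight $A$ covers $p$ disjoint discs of radius $a$, and that none of its members meets two of them. At most $A/a$ members have radius larger than $a$. By (2.5), the others have total area at most $2\pi Aa$. Hence $p\pi a^2\le3\pi Aa$, that is,
$$A\ge pa/3. \tag{7.1}$$

**Example 7.1.** Let $n=2$ and let $N\ge5$ be an integer. Set $a=N^{-3}$ and $t_1=N^{-2}/4$.

Divide the unit square into $N^4$ equal squares. Let $K'$ consist of the closed discs of radius $a$ at their centers. Let $K''$ consist of $N^3$ closed discs of radius $2a$, whose centers are at distance at least $4N$ from each other and from the square. Set $K=K'\cup K''$.

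Covering $K'$ with one unit disc gives $\mathcal C_\infty(K)\le4$. So $K$ can be eradicated with a budget independent of $N$.

Now let $\Omega$ eradicate $K$ with effort at most $cN$, where $c$ is a small absolute constant, and with $\Omega(t)\subseteq B_t(K)$. Up to time $t_1$, the parts issuing from different discs stay separate. Two facts follow.

*(i) The part issuing from $K'$ is nonempty throughout $[0,t_1]$.* Indeed, (7.1) gives $\mathcal C_{t_1}(K')\ge N/3$, and Theorem 3.1 applies.

*(ii) Effort is spent on the part issuing from $K''$ before time $t_1$.* Otherwise, (2.2) shows that this part expands freely. Then $\Omega(t_1)$ contains $N^3$ discs of radius $t_1$, with centers at least $4N$ apart. A covering of these discs with weight less than $N$ has all radii less than $N$. By (7.1), every covering of them therefore has weight at least $N/12$. By Lemma 2.1(iii) and Theorem 3.1, eradication is no longer possible.

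Let $t_0<t_1$ be the time when the control begins to act on the second part. At that time this part consists of discs of radius $2a+t_0$. The first part is nonempty and lies in separate discs of radius $a+t_0$. It can thus be touched from outside, locally, by a circle of strictly larger curvature.

Consequently, a strategy that leaves the outlying discs alone until their curvature becomes maximal needs a budget of at least $cN$, although a bounded budget is sufficient.
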